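# IDENTICAL COVERAGE, DIFFERENT RISK: DIMENSION-FREE CERTIFICATES AND SOURCE ALLOCATION UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data generator can be scored before training by its mass field, the probabilities it assigns to balls around deployment points. We ask whether this field determines how well one can learn from $n$ labels. It does not. In sufficiently high dimension, two sources can have the same field at every deployment point and every radius while their minimax risks for $\beta$-Hölder regression are of order $1/n$ and of order $1$. In dimension $d$, the largest risk ratio that identical fields can hide is of order $d^{2\beta}$, up to a factor $(\log d)^{2\beta}$. We then give a replacement that measures source mass around separated sets. This *island profile* is convex in the source law. It determines minimax risk within a factor $O((\log n)^{2\beta})$ for every pair of source and deployment laws on every separable metric space, with universal constants, and this factor is attained. Finally, for any number of sources, a mixture fixed before training and a linear estimator come within the same factor of the best policy that chooses sources after reading labels.

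## 1 INTRODUCTION

Choosing among data generators before training requires a description of each generator that predicts its value for learning. Anonymous (2027) propose the *mass field* $m_P(z,h)=P(\mathbb B_h(z))$ of the source law $P$, read at points $z$ drawn from a deployment law $Q$. They show that histograms of density and Jacobian values do not determine this field. They also derive from it a risk certificate and convex allocation rules on arbitrary separable metric spaces, and prove the certificate sharp on a one-dimensional family with bounded densities.

Ball probabilities also underlie transfer exponents (Kpotufe & Martinet, 2021), reciprocal ball profiles (Pathak et al., 2022), and spread functions (Schmidt-Hieber & Zamolodtchikov, 2024). The accompanying lower bounds concern fixed dimensions or the worst pair in a class. They leave open whether the field passes the test that the histograms fail. We ask: *Must two generators with the same mass field be equally useful at a given budget, and if not, what should replace the field?*

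Two difficulties arise. A counterexample must match infinitely many ball probabilities exactly. A replacement must cover both low-dimensional problems, where accuracy comes from nearby labels, and high-dimensional ones, where concentration of measure can make distant labels informative.

The field's defect is that one rare source point can be counted in the balls of many deployment points. We remove this double counting by using sets with disjoint neighborhoods. There are three contributions.

- **The mass field does not determine risk.** An intact source and an almost always masked one can have identical fields (theorem 1). We find the sharp power of the dimension in the resulting gap, and show that the field does still determine polynomial rates up to logarithms (theorem 2).
- **Separated sets determine risk in every dimension.** The island profile characterizes minimax risk within $O((\log n)^{2\beta})$, with no density, support, doubling, or entropy assumption (theorem 3).
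- **Feedback has at most polylogarithmic minimax value.** A convex program that uses no labels competes with every sequential collection policy (theorem 4).

## 2 SOURCES AND RISK UNDER ONE DEPLOYMENT LAW

**Statistical model.** Let $(\mathcal Z,d_{\mathcal Z})$ be a separable metric space with Borel probability laws $P$ and $Q$. Fix $0<\beta\le1$ and put $\delta:=d_{\mathcal Z}^\beta$, which is also a metric. We use the model of Anonymous (2027) with Gaussian noise and unit parameters:
$$\mathcal F=\{f:|f|\le1,\ |f(x)-f(y)|\le\delta(x,y)\},\qquad Y_t=f(Z_t)+\varepsilon_t .$$
Here $Z_t\sim P$ and $\varepsilon_t\sim\mathcal N(0,1)$ are independent for $t\le n$, and $n\ge2$. The minimax risk is
$$R_n(P):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(Q)},$$
where the estimator may depend on $P$ and $Q$. Restricting to linear estimators $\hat f(z)=n^{-1}\sum_t w(z,Z_t)Y_t$ defines $R_n^{\rm lin}(P)$. The letters $c,C$ denote positive universal constants.

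**A local certificate from the field.** Balls $\mathbb B_h(z)$ are closed. Allowing each deployment point its own bandwidth gives
$$r_P(z):=1\wedge\inf\{r>0:nr^2m_P(z,r^{1/\beta})\ge1\},\qquad U_n(P):=\int r_P^2\,dQ. \tag{1}$$
This is a version of the spread function. Local averaging gives $R_n(P)\le3U_n(P)$ (section B.3).

**Mixtures and policies.** Given sources $P_1,\dots,P_K$ and weights $\alpha$ in the simplex $\Delta_K$, write $P_\alpha=\sum_i\alpha_iP_i$. A *sequential policy* chooses each source using all earlier covariates and labels, possibly at random, and receives a fresh labeled draw from it. Let $R_n^{\rm seq}$ be the minimax risk over policies with $n$ draws and over all estimators. For $K=1$ it equals $R_n(P_1)$.

## 3 RIGID MASS FIELDS, NON-RIGID RISK

**Theorem 1 (Identical fields, different risks).** *[Euclidean; $d$ above a universal threshold] Let $\ell=\lfloor d/(9\log d)\rfloor$. There are compactly supported laws $Q,P_1,P_2$ on $\mathbb R^d$ such that*
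$$m_{P_1}(z,h)=m_{P_2}(z,h)\qquad\text{for all }z\in\operatorname{supp}Q\text{ and }h>0,$$
*and the following hold.*

(a) *For every $n\le e^{\ell/64}$, $R_n(P_1)\le10\ell^{-\beta}+4/n$ and $R_n(P_2)\ge1/8$.*

(b) *At $n=\lfloor e^{\ell/64}\rfloor$, $R_n(P_2)\ge c\,(d/\log d)^{2\beta}R_n(P_1)$.*

**Interpretation.** A deployment point lists the link vectors of a planar arm with many links. The first source reports all links, with a small offset in one extra coordinate. The second masks links one at a time and adjusts that coordinate to preserve the distribution of distances. With overwhelming probability it masks every link.

For fixed $n$ and large $d$, the risk ratio has order $n$. This is the largest possible order, because every source has risk between $1/(8n)$ and $1$. Yet both allocation objectives of Anonymous (2027) are constant on the segment from $P_1$ to $P_2$. Their certificate remains valid, but any valid upper bound computed from $Q$ and the field must be loose for $P_1$. The example persists under common support (section B.2).

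The next result limits what such examples can do.

**Theorem 2 (What the field does determine).**

(a) *[finite dimension] If $\mathcal Z$ is a subset of a $d$-dimensional normed space, then $U_n(P)\le Cd^{2\beta}R_n(P)$ for all $P,Q,n$.*

(b) *[any space; polynomial learning] Suppose that some source $P_0$ satisfies $R_M(P_0)\le C_0M^{-\gamma}$ for all $M\ge2$, where $0<\gamma\le1$. Then every source $P$ satisfies $U_n(P)\le C'(\log n)^{2\beta}R_n(P)$ for all $n$, with $C'$ depending only on $C_0,\gamma,\beta$.*

**Interpretation.** By (a), the power $2\beta$ in theorem 1(b) is optimal. By (b), identical fields force identical polynomial rate exponents, even in infinite dimension. The field can therefore get the eventual rate right and still misjudge the risk at the available budget.

## 4 SEPARATED SETS CONTROL RISK IN EVERY DIMENSION

Write $A^h:=\{x:d_{\mathcal Z}(x,A)<h\}$. An *island system* $\mathcal A$ is a finite family of nonempty Borel sets $A_u$ with widths $h_u\in(0,1]$, such that the neighborhoods $A_u^{h_u}$ are pairwise disjoint. An island may have any shape and diameter. The *island profile* is
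$$\mathcal I_n(P):=\sup_{\mathcal A}\ \sum_u\frac{Q(A_u)}{h_u^{-2\beta}+nP(A_u^{h_u})}. \tag{2}$$

**Theorem 3 (Dimension-free certificate and its sharpness).**

(a) *[any space; universal constants] For all $P,Q,n$,*
$$\tfrac18\,\mathcal I_n(P)\le R_n(P)\le R_n^{\rm lin}(P)\le C(\log n)^{2\beta}\,\mathcal I_n(P). \tag{3}$$

(b) *For every $n$ there is a compact space with a law $P=Q$ for which $R_n(P)\ge1/48$ and $\mathcal I_n(P)\le3(\log n)^{-2\beta}$.*

**Interpretation.** Like the ball profile $\int dQ/m_P$, the island profile divides deployment mass by nearby source mass. Disjointness ensures that each source point is counted at most once. In theorem 1, the single island $\operatorname{supp}Q$ already exposes the masked source.

The lower bound reflects the freedom to choose the target independently on each island. The main content is the upper bound: up to the logarithm, this freedom is the only obstruction to learning. It follows that linear estimators are nearly minimax under every covariate shift on every separable metric space.

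## 5 FROM ISLANDS TO ALLOCATION WITHOUT FEEDBACK

The map $\alpha\mapsto\mathcal I_n(P_\alpha)$ is a supremum of continuous convex functions. By (3), any minimizer is within $C(\log n)^{2\beta}$ of the best fixed mixture.

A second convex program competes with sequential policies too. For $v=(v_1,\dots,v_K)$ with $v_i\in L^2(Q\otimes P_i)$, define
$$G(v,f):=\Big\|\sum_i\int v_i(\cdot,x)f(x)\,dP_i(x)-f\Big\|^2_{L^2(Q)}+\frac2n\Big(\sum_i\|v_i\|\Big)^2. \tag{4}$$

**Theorem 4 (The value of feedback).** *[any space; any finite $K$; universal constants] The convex function $\sup_{f\in\mathcal F}G(\cdot,f)$ has a minimizer $v^\star$. Let $\alpha_i^\star\propto\|v_i^\star\|$, with $\alpha^\star$ arbitrary if $v^\star=0$. Then*
$$R_n^{\rm seq}\le R_n^{\rm lin}(P_{\alpha^\star})\le C(\log n)^{2\beta}R_n^{\rm seq}.$$

**Interpretation.** Allocation before training has a minimax guarantee in every dimension, once its objective looks beyond balls. The loss does not grow with the number of sources. On a finite task space, taking all point masses as sources makes the comparison one with unrestricted active learning.

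## 6 RELATED WORK

**Risk under covariate shift.** The closest results are the certificate and one-dimensional matching theorem of Anonymous (2027), and the bounds of Pathak et al. (2022), which match over classes of source–deployment pairs. The radius in (1) comes from Gaïffas (2009) and Schmidt-Hieber & Zamolodtchikov (2024), who study weighted uniform loss on an interval. Zamolodtchikov (2026) obtains minimax rates on $\mathbb R^d$ under a local regularity condition on the densities. Theorem 3 applies to each individual pair, and its constants do not depend on the space.

**Linear estimation and design.** Without shift, metric entropy gives general minimax rates (Yang & Barron, 1999). Sharp results for a given design are available for ellipsoids (Pathak et al., 2024; Wu et al., 2026). Juditsky & Nemirovski (2018) prove near-optimality of linear recovery under many quadratic constraints, with a logarithmic loss that grows with their number. For a Hölder class, that number grows with the size of the space. Castro et al. (2005) show that active sampling does not improve Hölder rates on a fixed cube. Theorem 4 allows arbitrary sources, deployment laws, and dimensions. Its allocation rule follows Elfving (1952), and our use of Assouad's method under adaptive sampling follows Arias-Castro et al. (2013).

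**Metric geometry.** Davies (1971) constructed distinct measures that agree on all balls of a compact metric space. Our example is Euclidean, matches balls centered at deployment points, and separates statistical risks. Islands are related to the separation distances of Gromov (1999). The proofs use the passage from expansion to concentration (Gromov & Milman, 1983), recursive sparse cuts (Kannan et al., 2004), and random ball carving (Calinescu et al., 2005).

## 7 SCOPE AND CONCLUSION

**Scope.** The results concern known population laws, smoothness at most one, and noise comparable to the target's range. We do not claim that (2) or (4) can be computed efficiently or estimated from few unlabeled samples. The logarithm in theorem 3 is necessary for the island profile. We do not know whether the logarithm in theorem 4, or the $\log d$ in theorem 1, is necessary.

**Conclusion.** The mass field determines polynomial learning rates, but it can misjudge finite-budget risk by a factor of order $n$. Measuring mass around separated sets reduces this factor to $(\log n)^{2\beta}$ and keeps source allocation convex.

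## A NOTATION AND THEOREM MAP

An island is *starved* under $P$ at budget $n$ if $nh_u^{2\beta}P(A_u^{h_u})\le1$. Fewer than $n$ islands of a system are not starved, because their neighborhoods are disjoint and each has mass above $1/n$. Put
$$\Sigma_n(\mathcal A,P):=\sum_{u\text{ starved}}h_u^{2\beta}Q(A_u).$$
Then
$$\mathcal I_n(P)\le\sup_{\mathcal A}\Sigma_n(\mathcal A,P)\le2\,\mathcal I_n(P). \tag{5}$$
The second inequality holds term by term. For the first, shrink each width to $\tilde h_u$, where $\tilde h_u^{-2\beta}=h_u^{-2\beta}+nP(A_u^{h_u})$. Every island is then starved.

Section B.1 shows that starved islands force risk, and section B.2 proves theorem 1. The upper bounds take three steps. Section B.3 reduces linear estimation to local averaging in a metric defined by a prior. Section B.4 splits sets into separated pieces that are small in that metric. Section B.5 assembles these pieces into one island system that is hard for every mixture. Section B.6 concludes.

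## B PROOFS

### B.1 Starved islands force risk

**Lemma 1.** *Every island system satisfies $R_n^{\rm seq}\ge\frac18\inf_{\alpha}\Sigma_n(\mathcal A,P_\alpha)$.*

*Proof.* The function $b_u=(h_u^\beta-\delta(\cdot,A_u))_+$ belongs to $\mathcal F$, equals $h_u^\beta$ on $A_u$, and vanishes outside $A_u^{h_u}$. For each binary vector $\omega$,
$$f_\omega:=\sum_u\omega_ub_u=\max_u\omega_ub_u\in\mathcal F.$$

Fix a policy and an estimator, and draw $\omega$ uniformly. Let $\alpha_i$ be the expected fraction of draws from source $i$, averaged over $\omega$. Write $\mathbb P_\omega$ for the law of the transcript, and $\omega^u$ for $\omega$ with bit $u$ flipped. Given the past, the next source and covariate have the same law under both targets. The chain rule therefore gives
$$\operatorname{avg}_\omega{\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega^u})=\frac12\operatorname{avg}_\omega\mathbb E_\omega\sum_tb_u(Z_t)^2=\frac n2\int b_u^2\,dP_\alpha .$$

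If $u$ is starved under $P_\alpha$, this is at most $1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is then at most $1/2$. On $A_u$,
$$(\hat f-f_\omega)^2+(\hat f-f_{\omega^u})^2\ge h_u^{2\beta}/2.$$
Integrating against $\mathbb P_\omega\wedge\mathbb P_{\omega^u}$ and averaging shows that $A_u$ contributes at least $h_u^{2\beta}Q(A_u)/8$ to the average risk. Sum over the starved islands. □

The *trivial system*, with one island $\mathcal Z$ and $h^{2\beta}=1/n$, has $\Sigma_n=1/n$ under every source.

### B.2 Masking links: proof of theorem 1

**Construction.** Let $k=\lceil4\ell\log\ell\rceil$. For large $d$ we have $2k+1\le d$, so we may work in $\mathbb C^k\times\mathbb R$. Set
$$W_j=(1+1/\ell)^{j-k}\quad(0\le j\le k),\qquad L_j^2=W_j-W_{j-1}=W_{j-1}/\ell\quad(1\le j\le k).$$
Then $W_0\le\ell^{-2}$ and $\sum_jL_j^2=1-W_0$.

Let $q_1,\dots,q_k$ be independent uniform angles, and define
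$$X_j=W_0+\sum_{p\le j}L_p^2(1-2\cos q_p),\qquad\tau=k\wedge\min\{j:X_j<W_j/2\},$$
with $\min\emptyset=\infty$. We have $\tau\ge1$ and $X_\tau\ge W_{\tau-1}/2-L_\tau^2\ge0$. Let $Q,P_1,P_2$ be the respective laws of
$$\begin{aligned}
T_0(q)&=(L_1e^{iq_1},\dots,L_ke^{iq_k},0),\\
T_1(q)&=(L_1e^{iq_1},\dots,L_ke^{iq_k},\sqrt{W_0}),\\
T_2(q)&=(0,\dots,0,L_{\tau+1}e^{iq_{\tau+1}},\dots,L_ke^{iq_k},\sqrt{X_\tau}).
\end{aligned}$$

**Step 1 (the fields agree).** For $z_0=T_0(0)$ and every $q$,
$$|T_2(q)-z_0|^2=\sum_{j\le\tau}L_j^2+X_\tau+\sum_{j>\tau}L_j^2(2-2\cos q_j)=|T_1(q)-z_0|^2 .$$
So the fields agree at $z_0$.

Both sources are invariant under separate rotations of the complex coordinates. For $P_2$ this holds because $\tau$ is a stopping time: given $\tau=j$ and $q_1,\dots,q_j$, the later angles are independent and uniform. These rotations are isometries and act transitively on $\operatorname{supp}Q$, so the fields agree on all of it.

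**Step 2 (the masked source).** We have $\mathbb EX_j=W_j$ and $\sum_{p\le j}L_p^4\le W_j^2/\ell$. Hoeffding's inequality gives
$$\mathbb P(X_j<W_j/2)\le\exp\Big(-\frac{(W_j/2)^2}{8\sum_{p\le j}L_p^4}\Big)\le e^{-\ell/32}.$$
Outside an event of probability at most $ke^{-\ell/32}\le e^{-\ell/64}$, we thus have $\tau=k$ and $X_k\ge1/2$. The squared distance from $T_2(q)$ to $\operatorname{supp}Q$ is then $1-W_0+X_k\ge1$.

Hence the island $\operatorname{supp}Q$, with width $1$, is starved whenever $n\le e^{\ell/64}$. Lemma 1 gives $R_n(P_2)\ge1/8$.

**Step 3 (the intact source).** Give the torus of angles the flat metric $\sum_jL_j^2dq_j^2$ and the uniform law. For $f\in\mathcal F$, the function $g=f\circ T_1$ is $\beta$-Hölder with constant $1$, and $|g-f\circ T_0|\le\ell^{-\beta}$.

Let $\Pi_s$ project onto the Fourier modes $m\in\mathbb Z^k$ with $\sum_jm_j^2/L_j^2<s^2$, and let $N(s)$ count these modes. The function
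$$g_s(q)=\inf_{q'}\{g(q')+s^{1-\beta}\operatorname{dist}(q,q')\}$$
is $s^{1-\beta}$-Lipschitz and satisfies $0\le g-g_s\le s^{-\beta}$. Parseval's identity gives $\|g_s-\Pi_sg_s\|_2\le\|\nabla g_s\|_2/s\le s^{-\beta}$. Hence $\|g-\Pi_sg\|_2\le2s^{-\beta}$.

A draw from $P_1$ reveals $q$. Estimate each retained coefficient by its empirical average, which is unbiased with variance at most $2/n$. This yields
$$R_n(P_1)\le8s^{-2\beta}+4N(s)/n+2\ell^{-2\beta}. \tag{6}$$
Bernoulli's inequality gives $L_j^{-2}\ge\ell+(k-j+1)$. In particular $N(\sqrt\ell)=1$, which proves (a).

For (b), take $s^2=\ell^2/2000$. Since $\sum_{m\in\mathbb Z}e^{-ym^2}\le1+3e^{-y}$ for $y\ge6$,
$$N(s)\le e^{6s^2/\ell}\prod_j\sum_{m\in\mathbb Z}e^{-6m^2/(\ell L_j^2)}\le\exp\Big(0.003\,\ell+3e^{-6}\sum_{p\ge1}e^{-6p/\ell}\Big)\le e^{\ell/200}.$$
At $n=\lfloor e^{\ell/64}\rfloor$, (6) becomes $R_n(P_1)\le C\ell^{-2\beta}$. □

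**Common support.** Replace each $P_i$ by $(1-e^{-\ell})P_i+e^{-\ell}(Q+P_1+P_2)/3$. The fields still agree, the supports coincide, and $Q$ has a bounded density with respect to each source. Since estimators can be clipped to $[-1,1]$, each risk changes by at most $4ne^{-\ell}$.

### B.3 Local averaging and duality

For a pseudometric $\rho\le\delta$, define
$$r_P^\rho(z):=1\wedge\inf\{r>0:nr^2P(\rho(\cdot,z)\le r)\ge1\},\qquad U^\rho(P):=\int(r_P^\rho)^2dQ .$$
Thus $U^\delta=U_n$. Three properties follow from the definition.

1. The function $r_P^\rho$ takes values in $[n^{-1/2},1]$ and is $1$-Lipschitz for $\rho$, by inclusion of balls.
2. If $P'\ge(1-\vartheta)P$, then $(r_{P'}^\rho)^2\le(r_P^\rho)^2/(1-\vartheta)$.
3. The infimum is attained, by right-continuity in $r$.

When $r_P^\rho(z)<1$, let $w(z,\cdot)$ be the indicator of the closed $\rho$-ball of that radius around $z$, divided by its $P$-mass. Otherwise let $w(z,\cdot)=0$. Property 3 gives $n^{-1}\int w(z,x)^2dP(x)\le r_P^\rho(z)^2$.

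The linear estimator with any kernel $w$ has risk at most
$$\mathcal L(P,w,f):=\Big\|\int w(\cdot,x)f(x)\,dP(x)-f\Big\|_{L^2(Q)}^2+\frac2n\iint w^2\,dP\,dQ .$$
For $\rho=\delta$, the kernel just defined has absolute bias at most $r_P(z)$ at $z$. This proves $R_n(P)\le3U_n(P)$.

For a finitely supported prior $\pi$ on $\mathcal F$, put
$$\rho_\pi(x,y):=\big(\mathbb E_{f\sim\pi}(f(x)-f(y))^2\big)^{1/2}\le\delta(x,y).$$
For $\rho=\rho_\pi$, Jensen's inequality bounds the $\pi$-average of the squared bias by $r_P^\rho(z)^2$. Therefore
$$\mathbb E_\pi\mathcal L(P,w,f)\le3U^{\rho_\pi}(P). \tag{7}$$

**Lemma 2.** *The minimizer in theorem 4 exists, and*
$$R_n^{\rm lin}(P_{\alpha^\star})\le3\sup_\pi\inf_\alpha U^{\rho_\pi}(P_\alpha).$$

*Proof.* Since $G(0,f)\le1$, minimization may be restricted to the weakly compact convex set $\{\sum_i\|v_i\|\le\sqrt n\}$. The function $\mathbb E_\pi G(v,f)$ is linear in $\pi$. It is convex and norm-continuous in $v$, hence weakly lower semicontinuous.

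Fan's (1953) theorem permits exchanging minimum and supremum for a convex–concave function that is lower semicontinuous on a compact convex domain of minimization. It gives
$$\min_v\sup_fG(v,f)=\sup_\pi\min_v\mathbb E_\pi G(v,f). \tag{8}$$
Given $\alpha$ and $w$, the choice $v_i=\alpha_iw$ has $G(v,f)\le\mathcal L(P_\alpha,w,f)$ by Cauchy–Schwarz. By (7), the right side of (8) is at most the claimed bound.

If $v^\star=0$, use $w=0$. Otherwise set
$$w=\sum_{i:\,\alpha_i^\star>0}v_i^\star\,\frac{dP_i}{dP_{\alpha^\star}}.$$
This kernel has the same bias as $v^\star$. Pointwise, it is a convex combination of the $v_i^\star/\alpha_i^\star$ with weights $\alpha_i^\star\,dP_i/dP_{\alpha^\star}$. Hence
$$\iint w^2\,dP_{\alpha^\star}dQ\le\sum_{i:\,\alpha_i^\star>0}\frac{\|v_i^\star\|^2}{\alpha_i^\star}=\Big(\sum_i\|v_i^\star\|\Big)^2 .$$
So $\mathcal L(P_{\alpha^\star},w,f)\le G(v^\star,f)$ for every $f$. □

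### B.4 Splitting a set into separated pieces

For $\lambda\ge8$, call $\rho$ *$\lambda$-splittable* if the following holds. For every Borel set $S$ and every $a\in[1/(8\sqrt n),1]$, there are finitely many Borel subsets of $S$ such that:

- their total $Q$-mass is at least $Q(S)/4$;
- their $h$-neighborhoods in $d_{\mathcal Z}$ are disjoint, where $h^\beta=a/\lambda$;
- each has $\rho$-diameter at most $a$ or $Q$-mass at most $n^{-2}$.

The next lemma removes the dependence on dimension. Its pieces may have large diameter in $d_{\mathcal Z}$.

**Lemma 3.** *Every $\rho_\pi$ is $\lambda$-splittable with $\lambda=8(24\log_2n)^\beta$.*

*Proof.* Put $\phi=1/(6\log_2n)$ and $\eta=a^2/128$. The choice of $\lambda$ gives $(4h/\phi)^{2\beta}=a^2/64$. For a set $E$ of positive mass, write $\nu=Q(\cdot\mid E)$. Call $E$ *flat* if $\operatorname{Var}_\nu f\le a^2/8$ for every $f\in\mathcal F$.

**Step 1 (a sparse cut).** We claim that if $E$ is not flat, some Borel $A\subset E$ satisfies
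$$\eta\le\nu(A)\le\tfrac12,\qquad\nu(A^{2h})\le(1+\phi)\nu(A). \tag{9}$$
Suppose no such set exists. Take $f\in\mathcal F$ with $\nu$-median $b$. Let $g$ be the $d_{\mathcal Z}$-distance to $E\cap\{f\le b\}$, and let $H_j=E\cap\{g>2jh\}$.

Then $\nu(H_0)\le1/2$ and $E\cap H_{j+1}^{2h}\subset H_j$. So either $\nu(H_{j+1})<\eta$ or $\nu(H_{j+1})\le\nu(H_j)/(1+\phi)$. By induction, $\nu(H_j)\le\max\{\eta,\frac12(1+\phi)^{-j}\}$, and hence
$$\nu(g>s)\le\eta+e^{-\phi s/(4h)}\qquad(s\ge0).$$
Since $(f-b)_+\le\min\{2,g^\beta\}$, integrating this tail gives
$$\mathbb E_\nu(f-b)_+^2\le4\eta+\Gamma(1+2\beta)(4h/\phi)^{2\beta}\le a^2/16 .$$
The same argument applies to $-f$ and $-b$. Thus $E$ is flat, which proves the claim.

**Step 2 (recursion).** Start from $S$. Whenever a piece $E$ has mass above $n^{-2}$ and is not flat, replace it by $A$ and $E\setminus A^{2h}$, with $A$ from (9). Both children have mass at most $(1-\eta)Q(E)$, so the process terminates. The final pieces are at mutual distance at least $2h$.

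Each cut discards mass at most $\phi Q(A)$. Each time a point falls on the side $A$, the mass of its piece at least halves. This happens at most $1+2\log_2n\le3\log_2n$ times per point. The total discarded mass is therefore at most $3\phi\log_2n\cdot Q(S)=Q(S)/2$.

**Step 3 (small diameter).** Keep the final pieces of mass at most $n^{-2}$. Every other final piece $E$ is flat. Define $\Phi(z)=(f(z))_f\in L^2(\pi)$, so that $\rho_\pi(x,y)=\|\Phi(x)-\Phi(y)\|$. Flatness gives $\mathbb E_\nu\|\Phi-\mathbb E_\nu\Phi\|^2\le a^2/8$.

Keep the subset of $E$ on which $\|\Phi-\mathbb E_\nu\Phi\|\le a/2$. It has $\rho_\pi$-diameter at most $a$. By Markov's inequality it has at least half the mass of $E$. □

For theorem 2 we must split $\delta$ itself. We use the following form of the partition of Calinescu et al. (2005).

**Lemma 4.** *Let $E$ be Borel, let $X$ be a finite set of centers, and let $s,\kappa>0$. Suppose each point of $E$ has a center within distance $s$, and at most $N$ centers within distance $s+2\kappa$. Put $h=\kappa/(4+4\log N)$. Then $E$ has finitely many Borel subsets with disjoint $h$-neighborhoods and total mass at least $Q(E)/2$, each contained in a ball of radius $s+\kappa$.*

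*Proof.* Order $X$ uniformly at random, and draw $\xi$ uniformly from $[s,s+\kappa]$. Let $A_x$ consist of the points of $E$ that are within $\xi-h$ of $x$ and farther than $\xi+h$ from every earlier center. These sets are $2h$-separated.

A point is missed only if the first center within $\xi+h$ of it lies farther than $\xi-h$. For its $i$th nearest center, this requires $\xi$ to lie in an interval of length $2h$, and that center to precede the $i-1$ nearer ones. The point is therefore missed with probability at most $(2h/\kappa)\sum_{i\le N}1/i\le1/2$. Some realization retains half the mass. □

**Lemma 5.** *Under the hypothesis of theorem 2(a), $\delta$ is $48d^\beta$-splittable. Under that of theorem 2(b), it is $C'(\log n)^\beta$-splittable.*

*Proof.* **Finite dimension.** Choose a bounded Borel $E\subset S$ with $Q(E)\ge Q(S)/2$. Put $s=\kappa=a^{1/\beta}/4$, and let $X$ be a maximal $s$-separated subset of $E$. Volume comparison allows $N=7^d$. Lemma 4 gives pieces of $\delta$-diameter at most $a$, with $h\ge a^{1/\beta}/(48d)$.

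**Polynomial learning.** We first show that polynomially many small balls cover almost all of $Q$. Fix $s\in(0,1]$ and an integer $M\ge2$. Put $M_j=M^{2^j}$ and $s_j=s(1+2^{-j})$. Let $c_j$ be the supremum of the $Q$-mass of a union of at most $M_j^2$ balls of radius $s_j$. Separability gives $c_j\to1$.

Let $E$ be a union of at most $M_{j+1}^2$ balls of radius $s_{j+1}$. While some ball of radius $s_j$ contains remaining mass above $M_j^{-2}$, remove it. There are at most $M_j^2$ removals, so the remainder $E'$ satisfies $Q(E)\le c_j+Q(E')$.

Apply lemma 4 to $E'$ with the centers of $E$, radius $s_{j+1}$, $\kappa=s_j-s_{j+1}$, and $N=M_{j+1}^2$. This gives islands of total mass at least $Q(E')/2$, each of mass at most $M_j^{-2}$. Their common width satisfies $cs4^{-j}/\log M\le h_j\le1$. Under $P_0$ at budget $M_j$, fewer than $M_j$ of them are not starved. Lemma 1 yields
$$h_j^{2\beta}\big(Q(E')/2-1/M_j\big)\le8C_0M_j^{-\gamma}.$$
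Hence $c_{j+1}-c_j\le(2+16C_0)h_j^{-2}M_j^{-\gamma}$. Summing over $j$ gives
$$1-c_0\le C's^{-2}M^{-\gamma/2}.$$

Choose $s$ with $(8s)^\beta=1/(8\sqrt n)$. Then choose $M$ with $\log M\le C'\log n$ and $1-c_0<n^{-2}/2$. Some union $E_0$ of at most $M^2$ balls of radius $2s\le a^{1/\beta}/4$ misses mass at most $n^{-2}/2$.

If $Q(S)\le n^{-2}$, keep $S$ as one piece. Otherwise $Q(S\cap E_0)\ge Q(S)/2$. Apply lemma 4 to $S\cap E_0$ with both radius parameters equal to $a^{1/\beta}/4$ and $N=M^2$. □

### B.5 One island system for all mixtures

**Lemma 6.** *If $\rho\le\delta$ is $\lambda$-splittable, there is an island system $\mathcal A$ with*
$$V:=\inf_\alpha U^\rho(P_\alpha)\le2^{12}\lambda^2\inf_\alpha\Sigma_n(\mathcal A,P_\alpha).$$

*Proof.* If $V<256/n$, use the trivial system. Otherwise put $\vartheta=1/256$ and choose $\bar\alpha$ with $\bar U:=U^\rho(P_{\bar\alpha})\le(1+\vartheta)V$. Write $r=r^\rho_{P_{\bar\alpha}}$.

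**Step 1 (the system).** For $j\ge0$, let $a_j=2^{-j}/8$ and $S_j=\{4a_j<r\le8a_j\}$. A nonempty level has $a_j\ge1/(8\sqrt n)$. Either the even or the odd levels carry at least half of $\int r^2dQ$. Split each nonempty level of that parity with $a=a_j$, and give its pieces the width $h_j=(a_j/\lambda)^{1/\beta}$.

If $z\in S_j$ and $z'\in S_{j'}$ with $j'\ge j+2$, then
$$\delta(z,z')\ge r(z)-r(z')>2a_j\ge h_j^\beta+h_{j'}^\beta .$$
Neighborhoods from different levels are thus disjoint, and the nonempty pieces form an island system.

Put $J_u=\int_{A_u}r^2dQ$. Splitting retains at least a quarter of each level's mass, and $r^2$ varies by at most a factor of four on a level. Therefore
$$\sum_uJ_u\ge\bar U/32. \tag{10}$$

**Step 2 (islands that are not starved).** Fix any $\alpha$, and consider the islands that are not starved under $P_\alpha$. There are fewer than $n$ of them. Those of mass at most $n^{-2}$ therefore contribute at most $1/n\le\bar U/256$ to (10).

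Let $F$ index the others, and put $\alpha'=(1-\vartheta)\bar\alpha+\vartheta\alpha$. Take $u\in F$ at level $j$ and $z\in A_u$. Since $A_u$ has $\rho$-diameter at most $a_j$, its neighborhood lies in the $\rho$-ball of radius $2a_j$ around $z$. Moreover,
$$n(2a_j)^2P_{\alpha'}(A_u^{h_j})\ge4\lambda^2\vartheta\cdot nh_j^{2\beta}P_\alpha(A_u^{h_j})>1 .$$
So $r^\rho_{P_{\alpha'}}(z)\le2a_j\le r(z)/2$. Using property 2 at all other points, we obtain
$$\frac{\bar U}{1+\vartheta}\le V\le U^\rho(P_{\alpha'})\le\frac{\bar U}{1-\vartheta}-\frac34\sum_{u\in F}J_u .$$
It follows that $\sum_{u\in F}J_u\le3\vartheta\bar U=3\bar U/256$.

**Step 3 (starved islands).** By (10), the starved islands carry at least $(8-1-3)\bar U/256\ge V/64$. On each island $r^2\le64\lambda^2h_u^{2\beta}$. Hence $\Sigma_n(\mathcal A,P_\alpha)\ge V/(2^{12}\lambda^2)$. The system does not depend on $\alpha$. □

### B.6 Proofs of theorems 2–4

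**Proof of theorem 2.** Apply lemma 6 with $K=1$, $\rho=\delta$, and $\lambda$ from lemma 5. Lemma 1 then gives $U_n(P)\le2^{15}\lambda^2R_n(P)$. □

**Proof of theorems 3(a) and 4.** Lemmas 2, 3, and 6 give
$$R_n^{\rm lin}(P_{\alpha^\star})\le C(\log n)^{2\beta}\sup_{\mathcal A}\inf_\alpha\Sigma_n(\mathcal A,P_\alpha). \tag{11}$$
By lemma 1, the supremum is at most $8R_n^{\rm seq}$. A fixed mixture is itself a sequential policy, so theorem 4 follows. For $K=1$, combining (11) and lemma 1 with (5) proves (3). □

**Proof of theorem 3(b).** Take $\mathcal Z=[0,1]^D$ with the sup metric, where $D\ge4e^{n/6}$, and let $P=Q$ be uniform. The $D$ coordinate functions lie in $\mathcal F$. Their pairwise squared $L^2(Q)$ distances are $1/6$, and their sample laws have pairwise KL divergence $n/12$.

By Fano's inequality (see Tsybakov, 2009), every test among them has average error probability at least $1-(n/12+\log2)/\log D\ge1/2$. Rounding an estimator to the nearest coordinate function gives $R_n(P)\ge\frac1{24}\cdot\frac12$.

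Now take an island $(A,h)$ and put $p=P(A^h)$. For $h<1$, the set $A^h$ contains $(1-h)A+h(0,1)^D$. The Brunn–Minkowski inequality gives $p\ge Q(A)^{1-h}$, so $Q(A)\le p^{1+h}$. This also holds for $h=1$, where $p=1$.

The island's term in (2) is thus at most $p\,h^{2\beta}n^{-h/2}$ if $p\le n^{-1/2}$, and at most $p\,n^{-1/2}$ otherwise. Since $x^{2\beta}e^{-x/2}\le3$ for $x\ge0$, both bounds are at most $3p(\log n)^{-2\beta}$. The masses $p$ sum to at most one over any system, so $\mathcal I_n(P)\le3(\log n)^{-2\beta}$. □
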